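# ON MINIMAX ARMA DENSITY ESTIMATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Key Words: Probability density estimation; ARMA representation; Rational approximation; Oracle inequality; Hellinger distance

## SUMMARY

An ARMA density of order $k$ is a ratio of two nonnegative trigonometric polynomials of degree at most $k$ whose denominator has no zeros. For each of two losses, $L_1$ and Hellinger distance, an estimator is constructed which is always an ARMA density and which selects its own order. For a random sample of size $n$ from any density on the circle, its risk is at most an absolute constant times $\min_k(b_k+r_k)$. Here $b_k$ is the error of best ARMA approximation of order $k$, while $r_k^2=k/n$ for $L_1$ loss and $r_k^2=(k/n)\log(en/k)$ for Hellinger loss. These are shown to be the minimax rates over ARMA densities of order $k\le n$ with unrestricted poles. The number of real-number operations required is polynomial in $n$ and in the logarithm of the reciprocal of the smallest gap between observations. The constants are large, and no claim of practical efficiency is made.

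# CHAPTER I

# INTRODUCTION

## 1.1 Introduction

Hart and Gray (1981) proposed to estimate a density $f$ on $[-\pi,\pi]$ by a function of the form

$$\frac{\sum_{v=-q}^{q}\beta_ve^{ivx}}{|1-a_1e^{ix}-\dots-a_pe^{ipx}|^2}.\tag{1.1}$$

They observed that such functions fit sharp peaks and flat tails with few parameters, and that the family is closed under mixing. Three matters were left unsettled.

(i) Their estimate need not be a density. It may be negative, and its autoregressive roots may fall inside the unit circle, violating their "condition S".

(ii) For general $p$, consistency was proved only under a hypothesis which could not be translated into a condition on $f$. No risk bound was obtained.

(iii) The rules for choosing the orders were supported only by examples and simulation.

This work settles all three matters for a different estimator of the form (1.1). We call $k=\max(p,q)$ the order. Integrated square error cannot be controlled uniformly even at order one, since peaks may be arbitrarily narrow. We therefore use the two standard scale-free losses,

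$$d(g,h)=\Big(\int|g^{1/\alpha}-h^{1/\alpha}|^\alpha dx\Big)^{1/\alpha},\qquad \alpha=1\ (L_1),\quad \alpha=2\ (\text{Hellinger}).$$

Let $b_k(f)$ be the distance from $f$ to the nonnegative ARMA functions of order at most $k$. For $1\le k\le n$ put

$$r_k=\sqrt{k/n}\quad(\alpha=1),\qquad r_k=\sqrt{(k/n)\log(en/k)}\quad(\alpha=2).$$

For each loss, Theorem 4.1 gives an ARMA density $\hat f$, computable in polynomial time in the sense of Section 2.1, such that

$$E\,d(\hat f,f)\le C\min_{1\le k\le n}\{b_k(f)+r_k\}\tag{1.2}$$

for every density $f$. The constant $C$ is absolute. By Theorem 5.1, no estimator can improve the order of $r_k$.

## 1.2 Earlier Work on ARMA Estimators

The estimator of Hart and Gray applies the $e_n$-transform to the first $p+q$ empirical Fourier coefficients. Hart (1988) showed that an estimator of ARMA form can have smaller asymptotic mean integrated square error than the best tapered Fourier series estimator. For coefficients decaying like a power, the gain is a constant factor.

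Ostrovskii (2024) gave a tractable, nearly minimax estimator for a finite sequence which satisfies an unknown difference equation and is observed in Gaussian noise. The density problem differs in an essential way. No range of frequencies fixed in advance can resolve all ARMA densities from a sample of given size.

## 1.3 Minimum Distance and Piecewise Polynomial Estimators

Two ARMA densities of order $k$ cross at most $4k$ times. If computation is ignored, risk bounds like (1.2) therefore follow from general theory. See Yatracos (1985) and Devroye and Lugosi (2001) for $L_1$ loss, and Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) for Hellinger loss. These estimators require a global nonconvex optimization in about $4k$ variables.

Efficient general methods fit piecewise polynomials (Chan et al. (2014), Acharya et al. (2017)). With $t$ pieces of degree $s$, the latter authors attain $L_1$ error $\varepsilon$ from $O(t(s+1)/\varepsilon^2)$ observations. Even for one Cauchy density, $t(s+1)$ must grow as $\varepsilon\to0$, and the result is not of ARMA form. Li and Schmidt (2017) convert such estimates to parametric mixtures, in time exponential in a power of the number of components. Compton and Li (2026) develop efficient minimum distance methods in Hellinger distance for normal and log-concave mixtures.

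To our knowledge, no polynomial time estimator was known to attain the minimax rate over ARMA densities of general order in either loss.

## 1.4 Sources of the Method

Chapter II shows how to approximate a given step function by an ARMA function of order $2k$, with error within a constant factor of the best of order $k$. It combines three known ideas. Bounds on a ratio $P/Q$ are linear in $(P,Q)$, as in Cheney and Loeb (1961). Errors at a few points can be repaired by raising the degree, as in Welch and Berlekamp (1986). Small infeasible sets of constraints can be charged to an optimal solution, as in Bar-Yehuda and Even (1985) and Clarkson (1995).

Chapter III alternates this approximation with a smoothing of residuals. The alternation resembles that of Hegde, Indyk and Schmidt (2015). The smoother draws on the geometric partitions of Birgé (1987) and the dyadic partition selection of Donoho (1997) and Sart (2014). The order is chosen by the rule of Goldenshluger and Lepski (2011).

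# CHAPTER II

# THE DETERMINISTIC SETTING: NEAR-BEST ARMA APPROXIMATION

## 2.1 Definitions and Conventions

(i) The interval $[-\pi,\pi)$ is regarded as a circle. Let $\mathcal R_k$ be the set of ratios $P/Q$ of real trigonometric polynomials of degree at most $k$, with $P\ge0$ and $Q>0$. Members need not integrate to one. By the Fejér–Riesz theorem, each equals $|\psi(e^{ix})|^2$, where $\psi$ is rational of degree at most $k$ with no poles in the closed unit disc. Thus it has the form (1.1) and satisfies condition S. Also $\mathcal R_k+\mathcal R_l\subset\mathcal R_{k+l}$. A member of $\mathcal R_k$ is monotone on each of at most $4k$ arcs covering the circle.

(ii) The exponent $\alpha\in\{1,2\}$ is fixed, and $b_k(h)=\inf_{g\in\mathcal R_k}d(g,h)$. Write $\ell(a,b)=|a^{1/\alpha}-b^{1/\alpha}|^\alpha$, so that $\ell(a,b)\le|a-b|$. The triangle inequality in $L_\alpha$ gives

$$\ell\Big(\int_Ig,\int_Ih\Big)\le\int_I\ell(g,h).\tag{2.1}$$

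It also gives $d(g/\!\int g,f)\le2d(g,f)$ when $f$ is a density.

(iii) The letters $C$ and $c$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

(iv) Running time counts arithmetic operations, comparisons and evaluations of elementary functions on real numbers. An estimator runs in *polynomial time* if this count is polynomial in $n$ and $\log(2+1/\zeta)$, where $\zeta$ is the smallest gap between observations.

Integrals of ARMA functions are needed only to normalize estimates and to compare them. They can be found within $O(1/n)$ in polynomial time, by locating the level sets of each function on a fine geometric grid of levels. Errors of this size affect only the constants, and we treat these integrals as exact.

## 2.2 The Flatness of ARMA Functions

An ARMA function can vary on many scales. We show that it is nevertheless nearly constant on all but $O(k)$ arcs of any given mass. The proof uses a case of a known Bernstein inequality.

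**Theorem 2.1** (Pekarskii (1985)) If $\psi$ is rational of degree at most $k$ and has no poles in the closed unit disc, then

$$\int|\psi'(e^{ix})|^{2/3}dx\le Ck^{2/3}\Big(\int|\psi(e^{ix})|^2dx\Big)^{1/3}.$$

**Theorem 2.2** Let $g\in\mathcal R_k$ be strictly positive, $w>0$ and $0<\delta<1$. In any family of disjoint arcs $I$ with $w/2\le\int_Ig\le2w$, there are at most $Ck/\delta$ on which the oscillation of $\log g$ exceeds $\delta$.

Proof: Let $E_\lambda=\{|g'|>\lambda g^2\}$, $T(\lambda)=\int_{E_\lambda}g$ and $K=\sup_{\lambda>0}\lambda T(\lambda)$. Since $g'/g^2$ is bounded, $K$ is finite. We first show that $K\le Ck$.

Fix $\lambda$, write $g=P/Q$, and set

$$S=\frac{g'}{\lambda g^2}=\frac{P'Q-PQ'}{\lambda P^2},\qquad \Phi=\frac{S^2}{1+S^2}\in\mathcal R_{4k},\qquad u=g\Phi=|\psi|^2\in\mathcal R_{5k}.$$

On $E_\lambda$ we have $\Phi>1/2$, and piecewise monotonicity gives $\int|\Phi'|\le16k$. Hence the part of $E_\lambda$ where $|\Phi'/\Phi|\ge\lambda g/2$ has $g$-mass at most $64k/\lambda$. On the remaining part $|u'/u|\ge\lambda g/2$, and so

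$$|\psi'|\ge|(\sqrt u)'|\ge c\lambda g^{3/2}.$$

Furthermore,

$$\int u\le\int g\min(1,S^2)=\int_0^12s\,T(s\lambda)\,ds\le 2K/\lambda.$$

Theorem 2.1 now yields $\lambda T(\lambda)\le64k+Ck^{2/3}K^{1/3}$. Taking the supremum over $\lambda$ gives $K\le Ck$.

Take $\lambda=\delta/(2w)$. On an arc of the family which misses $E_\lambda$, the oscillation of $\log g$ is at most $2w\lambda=\delta$. At most $2T(\lambda)/w\le Ck/\delta$ arcs lie inside $E_\lambda$. Every other arc contains one of the at most $8k$ solutions of $S^2=1$. ∎

## 2.3 Two Preliminary Results

For the rest of this chapter, $h\ge0$ is a step function with $M$ steps on half-open arcs. We assume $\int h\le2$ and $h\le H$, where $H\ge1$. Let $k\ge1$ and $0<\varepsilon<1$, and put

$$u=h^{1/\alpha},\qquad\Lambda=100MkH/\varepsilon.$$

**Lemma 2.1** For a suitable absolute $C$, put $\Gamma=\Lambda^{Ck}\ge H$. There is a $g^*=P^*/Q^*\in\mathcal R_k$ with

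$$d(g^*,h)\le b_k(h)+C\varepsilon,\qquad 1/\Gamma\le Q^*\le2,\qquad g^*\le\Gamma.$$

Proof: Choose $g_0=P/Q\in\mathcal R_k$ with $d(g_0,h)\le b_k(h)+\varepsilon$ and $\max Q=1$. Since $b_k(h)\le d(0,h)$, we have $\int P\le\int g_0\le C$. Hence $P\le Ck$.

The function $Q$ is a constant times a product of at most $2k$ factors $|e^{ix}-z|$, and

$$(1+|z|)\,|\sin((x-\arg z)/2)|\le|e^{ix}-z|\le1+|z|.$$

Let $\rho=\varepsilon^2/(kH)$. It follows that $Q\ge(\rho/\pi)^{2k}$ outside a set $F$ of measure at most $4k\rho$.

Set $P^*=P$ and $Q^*=Q+\varepsilon^2(\rho/\pi)^{2k}$. Off $F$ we have $|g^*-g_0|\le\varepsilon^2g_0$. On $F$, the inequality $g^*\le g_0$ gives $|g^{*1/\alpha}-u|\le|g_0^{1/\alpha}-u|+u$, and $\int_Fh\le4\varepsilon^2$. The three assertions follow. ∎

The second lemma is a standard use of the ellipsoid method; see Grötschel, Lovász and Schrijver (1988).

**Lemma 2.2** Let $\mathcal C$ be a set of vectors in $\mathbb R^D$ of norm at most $B$, where $B\ge1$, and let $0<\eta<1$. Suppose that for any $z$ in the unit ball, a test either verifies $\langle a,z\rangle>0$ for all $a\in\mathcal C$ or exhibits an $a\in\mathcal C$ with $\langle a,z\rangle<\eta/8$. Then, with a number of tests and operations polynomial in $D$ and $\log(B/\eta)$, one can find either

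(a) a vector $z$ with $\langle a,z\rangle>0$ for all $a\in\mathcal C$, or

(b) at most $D+1$ members of $\mathcal C$ having a convex combination of norm less than $\eta$.

Proof: Run the ellipsoid method within the unit ball, cutting with each exhibited vector. Suppose (a) has not occurred when the volume falls below that of a ball of radius $\eta/(8B)$. Then no $z$ of norm $1/2$ has $\langle a,z\rangle\ge\eta/4$ for all exhibited $a$. The convex hull of these vectors therefore comes within $\eta/2$ of the origin. Approximate convex minimization finds a combination of norm less than $\eta$, and Carathéodory's reduction leaves at most $D+1$ terms. ∎

## 2.4 The Approximation Theorem

**Theorem 2.3** Let $h$, $k$ and $\varepsilon$ be as in Section 2.3, and let $0\le j\le k$. In time polynomial in $M$, $k$, $1/\varepsilon$ and $\log H$, one can compute a strictly positive $g\in\mathcal R_{k+j}$ such that

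$$d(g,h)^\alpha\le C\,\frac{k}{j+1}\,\{b_k(h)+\varepsilon\}^\alpha.$$

The idea is to seek $g$ in a narrow band about $h$, and to widen the band wherever an obstruction is found. Every obstruction contains many points at which $g^*$ itself leaves the band. The total widening can therefore be charged to the error of $g^*$.

Proof: Let $g^*$ be as in Lemma 2.1. It is used only in the analysis.

*The band.* Put $s=\varepsilon^2$ and $\tau=\varepsilon^2/(M\Gamma)$. Let $Z$ be the union of the arcs $[a-\tau,a+\tau)$ over the jump points $a$ of $h$. The algorithm maintains a step function $\sigma$, initially equal to $\varepsilon$. Define

$$L=(u-\sigma)_+^\alpha,\qquad U=\min\{(u+\sigma)^\alpha,\Gamma\}\qquad\text{off }Z,$$

and put $L=0$, $U=\Gamma$ on $Z$. Thus $L\le h\le U$ everywhere. For $P$ and $Q$ of degree at most $k+j$, consider the constraints

$$P(x)-(L(x)-s)Q(x)>0,\qquad (U(x)+s)Q(x)-P(x)>0\qquad\text{for all }x.\tag{2.2}$$

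They are linear in the $D=4(k+j)+2$ coefficients.

In each round we apply Lemma 2.2 to (2.2) with $\eta=\Lambda^{-C'k^2}$, where $C'$ is a sufficiently large absolute constant. The required test is carried out on each step of $(L,U)$ by Sturm sequences and bisection.

In case (a) we stop and return $g=P/Q+s$. Adding the two constraints shows that $Q>0$, and then $L<g<U+2s$. Hence $g$ is a strictly positive member of $\mathcal R_{k+j}$. Since $Z$ has measure at most $2M\tau$,

$$d(g,h)^\alpha\le C\int\sigma^\alpha+C\varepsilon^\alpha.\tag{2.3}$$

In case (b) we obtain a set $\mathcal S$ of at most $R=D+1$ constraints. Call a point at which one of them is imposed *bad* if $g^*(x)\notin[L(x),U(x)]$. A bad point lies outside $Z$.

*There are at least $j+1$ distinct bad points.* Suppose instead that the bad points are $x_1,\dots,x_m$, with $m\le j$. Put

$$\nu=\frac{s\tau^2}{6k\Gamma^2},\qquad\rho^2=\frac{s\nu}{3\Gamma},\qquad\omega_b(x)=\frac{\nu}{|e^{ix}-e^{ix_b}|^2+\rho^2},$$

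and consider the pair of functions

$$(P^*,Q^*)+\sum_{b=1}^m\big(h(x_b)\,\omega_b,\ \omega_b\big).$$

Evaluate on this pair the left side of a constraint of $\mathcal S$, imposed at $x$. There are three kinds of contribution.

(i) The pair $(P^*,Q^*)$ contributes at least $s/\Gamma$ if $x$ is not bad, and at least $-2\Gamma$ in any case.

(ii) If $x_b$ is at distance less than $\tau$ from $x$, then $h(x_b)=h(x)$, because $x_b\notin Z$. The $b$th term contributes at least $s\omega_b(x)>0$. When $x=x_b$, this is $3\Gamma$.

(iii) Every other term has $\omega_b(x)\le3\nu/\tau^2$. Together they contribute at least $-3k\Gamma\nu/\tau^2=-s/(2\Gamma)$.

Every constraint of $\mathcal S$ therefore has value at least $s/(2\Gamma)$.

Now multiply the pair by $\prod_b(|e^{ix}-e^{ix_b}|^2+\rho^2)$, which lies between $\rho^{2k}$ and $5^k$. The result is a pair of trigonometric polynomials of degree at most $k+j$. Its coefficient vector $z$ has norm at most $\Lambda^{Ck}$, and each constraint of $\mathcal S$ has value at least $\Lambda^{-Ck^2}$. For $C'$ large, this gives $\langle a,z\rangle\ge\eta\|z\|>0$ for all $a\in\mathcal S$, contradicting (b).

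*Widening the band.* Let $\lambda_l=2^l\varepsilon$ for $l\ge0$, and put

$$l_0=\lceil\log_2(\Gamma/\varepsilon)\rceil,\qquad\Delta=\frac{\varepsilon^\alpha}{(M+4k)\,l_0}.$$

For each $l$, divide the circle by repeated bisection into equal arcs with length in $(\Delta/(2\lambda_l^\alpha),\Delta/\lambda_l^\alpha]$. These are the *boxes of level* $l$.

In case (b), each distinct point $x$ of $\mathcal S$ gives one vote to the box which contains it and whose level satisfies $\lambda_l=\sigma(x)$. At the end of the round, every box which has accumulated at least $R$ votes is *opened*. On an opened box of level $l$, we replace $\sigma$ by $\max(\sigma,2\lambda_l)$. Such a box receives no further votes, so no box ever receives $2R$ votes. Only boxes which have received votes are stored.

*The cost.* Let $\chi=|g^{*1/\alpha}-u|$, so that $\chi\le\Gamma$. Call a box of level $l$ *needed* if it meets $\{\chi>\lambda_l\}$. This set is empty for $l\ge l_0$, and it always consists of at most $2(M+4k)$ arcs. The number of needed boxes is therefore at most

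$$\sum_{l<l_0}\Big\{\frac{2\lambda_l^\alpha}{\Delta}\,\big|\{\chi>\lambda_l\}\big|+4(M+4k)\Big\}\le\frac4\Delta\{d(g^*,h)^\alpha+\varepsilon^\alpha\}=:\mathcal N.$$

A bad point has $\chi(x)>\sigma(x)$, so it votes for a needed box. Each unsuccessful round thus gives at least $j+1$ votes to needed boxes. There are consequently at most $2R\mathcal N/(j+1)$ such rounds, which proves the bound on the running time.

A round casts at most $R$ votes, so the number of opened boxes is at most the number of these rounds. Each opened box adds at most $2^\alpha\Delta$ to $\int\sigma^\alpha$. Hence

$$\int\sigma^\alpha\le2\pi\varepsilon^\alpha+\frac{32R}{j+1}\{d(g^*,h)^\alpha+\varepsilon^\alpha\}.$$

Since $R\le11k$, the theorem follows from (2.3) and Lemma 2.1. ∎

# CHAPTER III

# FINITE SAMPLE PROPERTIES OF AN ESTIMATOR OF GIVEN ORDER

## 3.1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the circle, and let $1\le k\le n$. Applying Theorem 2.3 to a histogram would guarantee only the histogram's accuracy.

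To reach the rate $r_k$, we use the fact that the ratio of a current ARMA estimate to an ARMA target has $O(k)$ monotone pieces. The relative residual can therefore be estimated up to a small fraction of its size, plus $O(r_k)$. We correct the estimate accordingly and then use Theorem 2.3 to return to order $2k$. Each such cycle halves the excess error.

Throughout, $\delta\le1/100$ is a small absolute constant, fixed in the proof of Theorem 3.1. We write $[x]=\max(-1,\min(x,1))$.

## 3.2 Blocks of Observations

Let $m_0=\lceil A\log(en/k)\rceil$, where $A$ is large and depends only on $\delta$. If $n<2km_0$, then $r_k$ is bounded below, and the uniform density satisfies all the bounds claimed. We use it as the estimate in that case.

Otherwise, let $N$ be the largest power of two not exceeding $n/m_0$, and let $m=\lfloor n/N\rfloor$. Then

$$m\ge m_0,\qquad mN\ge n/2,\qquad k<N,\qquad k/N\le C_\delta r_k^\alpha.\tag{3.1}$$

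The first $mN$ observations divide the circle into $mN$ arcs. Starting at $X_1$, group these into consecutive *blocks* $I_1,\dots,I_N$ of $m$ arcs each, and put $p_i=\int_{I_i}f$. By the usual representation of uniform spacings, we may write

$$Np_i=W_i/\overline W,$$

where the $mW_i$ are independent Gamma$(m)$ variables and $\overline W$ is the mean of the $W_i$. Put $\xi_i=[1-W_i]-E[1-W_i]$.

Vectors in $\mathbb R^N$ are identified with step functions on $[0,1)$, and $\|\cdot\|$ denotes the $L_\alpha$ norm. A *dyadic partition* $\pi$ is a partition of $[0,1)$ into dyadic intervals of length at least $1/N$. Let $E_\pi$ be the operator which averages over its cells, and define

$$w(\pi)=n^{-\alpha/2}\sum_{J\in\pi}|J|^{1-\alpha/2}.$$

**Lemma 3.1** If $A$ is large enough, then $|E[1-W_i]|\le k/n$. Moreover, there are an absolute constant $\kappa$ and an event $\Omega_k$ of probability at least $1-4e^{-k}$ on which

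(a) $\sum_i(1+W_i)\,1\{|W_i-1|>\delta\}\le2k$;

(b) $|\overline W-1|\le\sqrt{12k/n}\le\delta$;

(c) $\|E_\pi\xi\|^\alpha\le\kappa\{w(\pi)+(k/n)^{\alpha/2}\}$ for every dyadic partition $\pi$.

Proof: Chernoff's bound gives $P(|W_i-1|>x)\le2e^{-mx^2/6}$ for $0<x\le1$. The same bound for $\overline W$, with $mN$ in place of $m$, gives (b) outside probability $2e^{-k}$.

By the Cauchy–Schwarz inequality, for large $A$,

$$E\big(e^{1+W_i}1\{|W_i-1|>\delta\}\big)\le k/n.$$

This bounds $E[1-W_i]=E(W_i-2)_+$. It also shows that the exponential of the sum in (a) has mean at most $e^k$. Thus (a) fails with probability at most $e^{-k}$.

The $\xi_i$ are independent, centered and sub-Gaussian with variance proxy $C/m$. Their mean $\xi_J$ over $J$ therefore satisfies $E\exp(cn|J|\xi_J^2)\le2$. For a partition with $t$ cells,

$$P\Big(cn\sum_J|J|\xi_J^2>3t+k\Big)\le2^te^{-3t-k}.$$

There are at most $4^t$ such partitions. Outside probability $e^{-k}$, we thus have

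$$\sum_{J\in\pi}|J|\xi_J^2\le C(\#\pi+k)/n\qquad\text{for all }\pi.\tag{3.2}$$

This is (c) for $\alpha=2$.

For $\alpha=1$, let $\pi_l$ be obtained from $\pi$ by merging cells shorter than $2^{-l}$ into their ancestors of that length. We apply (3.2) to $\pi_l$ and use the Cauchy–Schwarz inequality. The cells of $\pi$ of length at least $1/k$ together contribute at most $C\sqrt{k/n}$ to $\|E_\pi\xi\|$. Those of length $2^{-l}<1/k$ contribute at most

$$Cn^{-1/2}2^{-l/2}(\#\pi_l+k).$$

Let $\Sigma$ be the sum of $|J|^{1/2}$ over the intervals which are bisected in forming $\pi$. Then

$$\sum_l2^{-l/2}\#\pi_l\le C(1+\Sigma),\qquad\sum_{J\in\pi}|J|^{1/2}=1+(\sqrt2-1)\Sigma.$$

Summing the contributions over $l$ proves (c). ∎

## 3.3 Smoothing a Piecewise Monotone Sequence

**Definition 3.1** For $y\in\mathbb R^N$, let

$$V(\pi)=\max_{\pi'}\{\|E_{\pi'}y-E_\pi y\|^\alpha-8\kappa w(\pi')\},$$

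where $\pi'$ ranges over the dyadic refinements of $\pi$. Let $\hat\pi$ minimize $V(\pi)+16\kappa w(\pi)$. The *smoothed sequence* is $\hat\theta=E_{\hat\pi}y$.

The criterion is a sum over the cells of $\pi$, and the quantity maximized is a sum over the cells of $\pi'$. Both optimizations are therefore solved in polynomial time by recursion on the dyadic tree.

**Lemma 3.2** Suppose that (c) of Lemma 3.1 holds. Let $y=\theta+\xi+e$, where $e$ is arbitrary and $\theta$ is monotone on each of at most $25k$ intervals partitioning $\{1,\dots,N\}$. Then

$$\|\hat\theta-\theta\|\le C\delta\|\theta\|+C\|e\|+C_\delta r_k.$$

Proof: We first construct a good partition $\pi^*$. Split the monotone pieces at sign changes, so that $\theta$ has one sign and $|\theta|$ is monotone on each piece. Let $Y$ be the set of their endpoints, and put $\gamma=\delta^\alpha$. Starting from $[0,1)$, bisect $J$ whenever $|J|>1/N$ and $|J|>\gamma\,\mathrm{dist}(J,Y)$.

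The resulting partition has at most $\min(2^l,C_\delta k)$ cells of length $2^{-l}$. Summation over $l$ gives $w(\pi^*)\le C_\delta r_k^\alpha$.

Consider a piece $[a,b)$ on which $\varphi=|\theta|^\alpha$ is nonincreasing. The other case is symmetric. Averaging causes no error on cells of length $1/N$. Any other cell $J$ meeting the piece lies within it, and $|J|\le\gamma(x-a)$ for all $x\in J$. Since $(\mathrm{osc}_J\theta)^\alpha\le\mathrm{osc}_J\varphi$, these cells contribute at most

$$\sum_J|J|\,\mathrm{osc}_J\varphi\le\gamma\int_{(a,b)}(x-a)\,|d\varphi(x)|\le\gamma\int_a^b\varphi$$

to $\|\theta-E_{\pi^*}\theta\|^\alpha$. Hence $a_*:=\|\theta-E_{\pi^*}\theta\|\le\delta\|\theta\|$.

Put $B=a_*+\|e\|+w(\pi^*)^{1/\alpha}+\sqrt{k/n}$. Averaging operators are contractions, so every refinement $\pi'$ of $\pi^*$ satisfies

$$\|E_{\pi'}y-E_{\pi^*}y\|^\alpha\le2(a_*+2\|e\|)^\alpha+8\|E_{\pi'}\xi\|^\alpha.$$

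By (c), the criterion at $\pi^*$ is at most $CB^\alpha$, and the same is then true at $\hat\pi$. Since $V(\pi)\ge-8\kappa w(\pi)$, both $w(\hat\pi)$ and $V(\hat\pi)$ are at most $CB^\alpha$.

Let $\pi^\circ$ be the common refinement of $\hat\pi$ and $\pi^*$. Each of its cells belongs to one of the two, so $w(\pi^\circ)\le CB^\alpha$. Therefore

$$\|E_{\pi^\circ}y-\hat\theta\|^\alpha\le V(\hat\pi)+8\kappa w(\pi^\circ)\le CB^\alpha$$

and

$$\|E_{\pi^\circ}y-\theta\|\le2a_*+\|e\|+\|E_{\pi^\circ}\xi\|\le CB.$$

The result follows. ∎

## 3.4 Definition and Accuracy of the Estimator

Let $h_0$ be the histogram equal to $1/(N|I_i|)$ on $I_i$, and let $d\mu=h_0\,dx$. Each block has $\mu$-measure $1/N$. We may therefore also regard vectors as functions constant on blocks, and use $\|\cdot\|$ for the norm of $L_\alpha(\mu)$. Divide each block into $n$ equal subarcs, whose left endpoints will be called *nodes*.

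**Definition 3.2** The *correction* of $g\in\mathcal R_{2k}$ is the step function $h$ obtained as follows.

(i) Let $y_i$ be the mean of $v=[1-g/h_0]$ over the nodes of $I_i$, and form the smoothed sequence $\hat\theta$.

(ii) Let $\tilde h$ be $g+\hat\theta h_0$, truncated pointwise to lie between $(1-5\delta)h_0$ and $(1+5\delta)h_0$.

(iii) On each subarc, let $h$ equal the value of $\tilde h$ at the node.

**Definition 3.3** Let $0\le j\le k$. Start with $g=0$. Repeat $\lceil\log_2n\rceil$ times the following cycle: form the correction $h$ of $g$, and replace $g$ by the approximation to $h$ of order $2k$ given by Theorem 2.3, with $\varepsilon=1/n$. Then form one further correction, approximate it in the same way at order $k+j$, and divide by the integral. The resulting density is $\hat f_k^{(j)}$.

For the analysis, put $\beta=b_k(f)+r_k$. Fix a strictly positive $g^*\in\mathcal R_k$ with $d(f,g^*)\le\beta$.

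**Lemma 3.3** On $\Omega_k$, the correction $h$ of every $g\in\mathcal R_{2k}$ satisfies

$$d(h,g^*)\le C\delta\,d(g,g^*)+C_\delta\beta.$$

Proof: *Regular blocks.* Put $G_i=\int_{I_i}g^*$. By (2.1),

$$\sum_i\ell(p_i,G_i)\le\beta^\alpha.\tag{3.3}$$

Call $I_i$ *regular* if

$$|W_i-1|\le\delta,\qquad|G_i-p_i|\le\delta/N,\qquad\mathrm{osc}_{I_i}\log g^*\le\delta.$$

By Lemma 3.1(b), the function $\eta=1-g^*/h_0$ satisfies $|\eta|\le5\delta$ on regular blocks.

At most $2k$ blocks fail the first condition, and their total $f$-mass is at most $4k/N$. All other blocks have $1/(2N)\le p_i\le2/N$. Those among them which fail the second condition have $\ell(p_i,G_i)\ge c\delta^2/N$. By (3.3) they number at most $C_\delta N\beta^\alpha$. By Theorem 2.2, at most $Ck/\delta$ blocks fail only the third condition.

Let $F$ be the union of the irregular blocks. Using (3.1) and $G_i\le2p_i+2\ell(p_i,G_i)$, we obtain

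$$\mu(F)+\int_Fg^*\le C_\delta\beta^\alpha.\tag{3.4}$$

*The signal.* Put $t_0=1-g/g^*$ and $t=[t_0]$, and let $\theta_i$ be the mean of $t$ over $I_i$. Since $g/g^*\in\mathcal R_{3k}$, the function $t$ has at most $12k$ monotone pieces and total variation at most $24k$. Treating separately the blocks which contain turning points, we see that $\theta$ has at most $25k$ monotone pieces. Also,

$$\|t-\theta\|^\alpha\le Ck/N.\tag{3.5}$$

On regular blocks, $|t|^\alpha h_0\le C\ell(g,g^*)$. Hence

$$\|\theta\|\le\|t\|\le C\,d(g,g^*)+C_\delta\beta.\tag{3.6}$$

*The observed sequence.* We have $1-g/h_0=t_0+\eta-t_0\eta$. We claim that on regular blocks

$$|v-t-\eta|\le50\delta|t|.\tag{3.7}$$

If $|t_0|\le1/2$, no truncation occurs, and the left side is $|t\eta|$. If $|t_0|>1/2$ and $t_0\ge-3$, then $|v-t|\le|\eta||1-t_0|\le20\delta$. If $t_0<-3$, then $v=t=-1$. In the last two cases $|t|>1/2$, which proves (3.7).

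The mean of $\eta$ over $I_i$ is

$$1-NG_i=(1-W_i)+(W_i-Np_i)+N(p_i-G_i).$$

On a regular block, the first term is within $k/n$ of $\xi_i$, and the second is at most $C\sqrt{k/n}$ in absolute value. The third satisfies $|N(p_i-G_i)|^\alpha\le CN\ell(p_i,G_i)$.

The variations of $v$ within the blocks sum to at most $2(N+8k)\le18N$. Replacing the exact block means of $v$ by means over nodes therefore changes the vector by at most $Cn^{-1/\alpha}$ in norm. On irregular blocks, $|y_i-\theta_i-\xi_i|\le4$.

Together with (3.3), (3.4) and (3.7), these facts give

$$y=\theta+\xi+e,\qquad\|e\|\le50\delta\|t\|+C_\delta\beta.$$

Lemma 3.2 and (3.5) now yield

$$\|\hat\theta-t\|\le C\delta\|t\|+C_\delta\beta.\tag{3.8}$$

*The correction.* On a regular block, $g^*$ lies between the truncation limits in Definition 3.2(ii). Truncation thus cannot increase the error, and $|\tilde h-g^*|\le10\delta h_0$. Where $t_0\ge-1$,

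$$g+\hat\theta h_0-g^*=h_0(\hat\theta-t+t\eta).$$

Where $t_0<-1$, we have $|t|=1$. In both cases,

$$|\tilde h-g^*|\le h_0\,(|\hat\theta-t|+10\delta|t|).$$

Now $\ell(\tilde h,g^*)\le Ch_0^{1-\alpha}|\tilde h-g^*|^\alpha$ on regular blocks, while $\ell(\tilde h,g^*)\le2h_0+g^*$ on $F$. By (3.4), (3.6) and (3.8), the asserted bound holds for $\tilde h$.

Finally, the variations of $\tilde h/h_0$ within the blocks sum to at most $N+8k$. Hence $d(h,\tilde h)^\alpha\le\int|h-\tilde h|\le9/n$, and the bound holds for $h$. ∎

**Theorem 3.1** Let $f$ be any density, $1\le k\le n$ and $0\le j\le k$. The estimator $\hat f_k^{(j)}$ is a density in $\mathcal R_{k+j}$ and is computed in polynomial time. With probability at least $1-4e^{-k}$,

$$d(\hat f_k^{(j)},f)\le C\Big(\frac{k}{j+1}\Big)^{1/\alpha}\{b_k(f)+r_k\}.$$

Proof: Every correction has at most $Nn$ steps, has integral at most 2, and is bounded by $2/\zeta$. Theorem 2.3 therefore applies and gives the running time.

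Work on $\Omega_k$. Lemma 3.3 holds there for all $g$ simultaneously, so it applies to the data-dependent iterates. Since $b_k(h)\le d(h,g^*)$, a cycle replaces $g$ by a function $g_+$ with

$$d(g_+,g^*)\le C\{d(h,g^*)+1/n\}\le C_1\delta\,d(g,g^*)+C_\delta\beta.$$

The constant $C_1$ does not depend on $\delta$. Fix $\delta$ so that $C_1\delta\le1/2$, after which all constants are absolute.

Initially $d(0,g^*)\le1+\beta$. After $\lceil\log_2n\rceil$ cycles, therefore, $d(g,g^*)\le C\beta$, and the final correction obeys the same bound. Theorem 2.3 supplies the factor $(k/(j+1))^{1/\alpha}$. Normalization at most doubles the distance to $f$. ∎

For any fixed $\gamma\in(0,1]$, order $\lceil(1+\gamma)k\rceil$ thus suffices for the rate $r_k$, with a constant depending on $\gamma$. The choice $j=0$ does not increase the order at all, and costs a factor $k^{1/\alpha}$.

# CHAPTER IV

# THE SELECTION OF THE ORDER

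## 4.1 The Selection Rule

Write $\hat f_k=\hat f_k^{(k)}$. Let $C_0$ be an absolute constant such that $d(\hat f_k,f)\le C_0\{b_k(f)+r_k\}$ on the event of Theorem 3.1. Let $\mathcal K$ be the set of powers of two not exceeding $n$.

**Definition 4.1** For $k\in\mathcal K$, put

$$B(k)=\max_{l\in\mathcal K,\ l\ge k}\{d(\hat f_k,\hat f_l)-2C_0r_l\}_+.$$

Let $\hat k$ minimize $B(k)+2C_0r_k$ over $\mathcal K$, and set $\hat f=\hat f_{\hat k}$.

## 4.2 The Oracle Inequality

**Theorem 4.1** The estimator $\hat f$ is a strictly positive ARMA density of order at most $2\hat k$. It satisfies condition S and is computed in polynomial time. For every density $f$ and every $1\le k\le n$, with probability at least $1-7e^{-k}$,

$$d(\hat f,f)+r_{\hat k}\le C\{b_k(f)+r_k\}.\tag{4.1}$$

Consequently,

$$\{E\,d(\hat f,f)^2\}^{1/2}\le C\min_{1\le k\le n}\{b_k(f)+r_k\}.$$

If $f\in\mathcal R_k$, then $\hat k\le Ck$ whenever (4.1) holds.

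Proof: The first two assertions follow from Theorem 3.1 and the construction. Write $b_k=b_k(f)$. This sequence is nonincreasing, $r_k$ is increasing, and $r_k^2/k$ is nonincreasing.

Let $k\in\mathcal K$. With probability at least $1-4\sum_{l\ge k}e^{-l}\ge1-7e^{-k}$, the bound of Theorem 3.1 holds for all $l\ge k$ in $\mathcal K$. Then $d(\hat f_k,\hat f_l)\le2C_0(b_k+r_l)$, so $B(k)\le2C_0b_k$. It follows that

$$B(\hat k)+2C_0r_{\hat k}\le2C_0(b_k+r_k).$$

The distance $d(\hat f_{\hat k},\hat f_k)$ is at most $B(\hat k)+2C_0r_k$ if $\hat k\le k$, and at most $B(k)+2C_0r_{\hat k}$ otherwise. In either case it is at most $4C_0(b_k+r_k)$, which proves (4.1).

A general $k\le n/2$ is handled by rounding up to a power of two. For $k>n/2$, (4.1) is trivial because $d\le2$ and $r_{\hat k}\le1$.

Apply (4.1) with $k+i$ in place of $k$. This gives

$$P\{d(\hat f,f)>C\sqrt{1+i}\,(b_k+r_k)\}\le7e^{-i},\qquad i=0,1,\dots,$$

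the event being empty when $k+i>n$. Summation bounds the second moment.

Finally, suppose $b_k=0$ and $\hat k\ge k$. Then $r_{\hat k}\le Cr_k$ implies $\hat k/k\le C\{1+\log(\hat k/k)\}$, so $\hat k/k$ is bounded. ∎

# CHAPTER V

# OPTIMALITY, SOME CONSEQUENCES, AND A SUMMARY

## 5.1 Lower Bounds

The next theorem uses the standard lemmas of Assouad and Fano; see Tsybakov (2009, Chapter 2).

**Theorem 5.1** For $1\le k\le n$ and every density-valued estimator $\tilde f$, there is a density $f\in\mathcal R_k$ with $E\,d(\tilde f,f)\ge cr_k$.

Proof: Let $\varphi_a(x)=a^2/(a^2+\sin^2(x/2))$. This function belongs to $\mathcal R_1$, and $\int\varphi_a\le2\pi a$.

Let $\alpha=1$. Mix the uniform density with $k$ normalized translates of $\varphi_a$ having distinct centers. Such a mixture belongs to $\mathcal R_k$, and a sample from it can be generated from a sample of component labels. As $a\to0$, the components concentrate on $k+1$ disjoint sets. Integrating $\tilde f$ over these sets estimates the weights with $\ell_1$ error at most $d(\tilde f,f)+o(1)$. By Assouad's lemma, the minimax $\ell_1$ risk for a distribution on $k+1$ points is at least $c\sqrt{k/n}$.

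Let $\alpha=2$. The $L_1$ distance between densities is at most $2d$, so the preceding bound suffices when $n/k$ is bounded. Otherwise $T=\lfloor\sqrt{n/k}\rfloor$ is large.

Take $kT$ equally spaced points $x_i$, divided into $k$ groups of $T$. Put $a=c_1(\log T)/n$, with $c_1$ small. For each set $V$ containing one index from every group, let $f_V\in\mathcal R_k$ be the density proportional to

$$F_V(x)=1+\sum_{i\in V}\varphi_a(x-x_i).$$

The normalizing constant does not depend on $V$ and lies between $2\pi$ and $4\pi$.

At any $x$, the translates other than the nearest sum to at most $C(akT)^2\le1/4$. Hence $1\le F_V\le3$. Also, $F_V-F_{V'}\ge1/2$ within distance $a$ of $x_i$ whenever $i\in V\setminus V'$. It follows that

$$d(f_V,f_{V'})^2\ge ca\,\#(V\setminus V'),\qquad\mathrm{KL}(f_V,f_{V'})\le C\int(F_V-F_{V'})^2\le Cka.$$

Greedy selection gives at least $(T/4)^{k/2}$ sets which differ pairwise in at least $k/2$ groups. The Kullback–Leibler divergences between the corresponding samples are at most $Cc_1k\log T$. For $c_1$ small, Fano's lemma bounds the maximum risk below by $c\sqrt{ka}\ge cr_k$. ∎

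## 5.2 Some Consequences

In (i)–(iv), $\hat f$ is the estimator of Theorem 4.1. It requires no knowledge of which case applies.

(i) *Every density is estimated consistently.* The $k$th Fejér mean of $f$ lies in $\mathcal R_k$ and converges to $f$ in $L_1$. Thus $b_k(f)\to0$, and $E\,d(\hat f,f)\to0$ for either loss.

(ii) *The classical rates are retained.* Suppose $f$ is periodic with Hölder smoothness $s>0$. Jackson's theorem gives a trigonometric polynomial of degree $k$ with uniform error at most a constant times $k^{-s}$. Adding this error bound makes it nonnegative. The $L_1$ risk is therefore $O(n^{-s/(2s+1)})$.

(iii) *A cusp need cost only a logarithm.* For $f(x)=|\sin x|/4$, the Fourier coefficients show that trigonometric polynomials of degree $k$ have $L_1$ error at least $ck^{-2}$. Newman (1964) proved that $|y|$ has rational approximations of degree $k$ on $[-1,1]$ with uniform error $O(e^{-\sqrt k})$. Putting $y=\sin x$ and taking $k$ of order $\log^2n$ gives $L_1$ risk $O(n^{-1/2}\log n)$.

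(iv) *Rational densities on the line are included.* The substitution $x=2\arctan y$ preserves both losses. It carries a rational density whose reduced denominator has degree $2k$ into $\mathcal R_k$. In particular, a mixture of $k$ Cauchy densities with arbitrary weights, locations and scales is estimated within $\varepsilon$ in $L_1$ from $O(k/\varepsilon^2)$ observations. The estimate is a rational density, though not necessarily a Cauchy mixture.

## 5.3 A Summary

The following have been established for $L_1$ and Hellinger loss.

(1) A step function can be approximated in polynomial time by an ARMA function of order $2k$, with error within a constant factor of the best of order $k$, apart from a prescribed additive tolerance.

(2) The minimax risk over ARMA densities of order $k\le n$ is of exact order $r_k$. It is attained in polynomial time by an ARMA density of order at most $2k$.

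(3) The order can be chosen from the data so that (1.2) holds for every density.

Several questions remain. We do not know whether the rate $r_k$ can be attained in polynomial time without increasing the order. The orders $p$ and $q$ have not been selected separately. The absolute constants entering the estimator have not been evaluated, and a practical version would require further work.

# LIST OF REFERENCES

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. (2017). "Sample-optimal density estimation in nearly-linear time," Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms; arXiv:1506.00671.

Baraud, Y. and Birgé, L. (2018). "Rho-estimators revisited: general theory and applications," Annals of Statistics, 46, 3767-3804.

Baraud, Y., Birgé, L., and Sart, M. (2017). "A new method for estimation and model selection: ρ-estimation," Inventiones Mathematicae, 207, 425-517.

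Bar-Yehuda, R. and Even, S. (1985). "A local-ratio theorem for approximating the weighted vertex cover problem," Annals of Discrete Mathematics, 25, 27-45.

Birgé, L. (1987). "On the risk of histograms for estimating decreasing densities," Annals of Statistics, 15, 1013-1022.

Chan, S.-O., Diakonikolas, I., Servedio, R. A., and Sun, X. (2014). "Efficient density estimation via piecewise polynomial approximation," Proceedings of the 46th ACM Symposium on Theory of Computing, 604-613.

Cheney, E. W. and Loeb, H. L. (1961). "Two new algorithms for rational approximation," Numerische Mathematik, 3, 72-75.

Clarkson, K. L. (1995). "Las Vegas algorithms for linear and integer programming when the dimension is small," Journal of the ACM, 42, 488-499.

Compton, S. and Li, J. (2026). "Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more," arXiv:2606.11469.

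Devroye, L. and Lugosi, G. (2001). Combinatorial Methods in Density Estimation, New York: Springer.

Donoho, D. L. (1997). "CART and best-ortho-basis: a connection," Annals of Statistics, 25, 1870-1911.

Goldenshluger, A. and Lepski, O. (2011). "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," Annals of Statistics, 39, 1608-1632.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). Geometric Algorithms and Combinatorial Optimization, Berlin: Springer.

Hart, J. D. (1988). "An ARMA type probability density estimator," Annals of Statistics, 16, 842-855.

Hart, J. D. and Gray, H. L. (1981). "On ARMA probability density estimation," Technical Report No. 156, Department of Statistics, Southern Methodist University.

Hegde, C., Indyk, P., and Schmidt, L. (2015). "Approximation algorithms for model-based compressive sensing," IEEE Transactions on Information Theory, 61, 5129-5147.

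Li, J. and Schmidt, L. (2017). "Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities," Proceedings of the 30th Conference on Learning Theory.

Newman, D. J. (1964). "Rational approximation to |x|," Michigan Mathematical Journal, 11, 11-14.

Ostrovskii, D. M. (2024). "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

Pekarskii, A. A. (1985). "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," Mathematics of the USSR-Sbornik, 52, 557-574.

Sart, M. (2014). "Estimation of the transition density of a Markov chain," Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 50, 1028-1068.

Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation, New York: Springer.

Welch, L. R. and Berlekamp, E. R. (1986). "Error correction for algebraic block codes," U.S. Patent 4,633,470.

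Yatracos, Y. G. (1985). "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," Annals of Statistics, 13, 768-774.
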